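# One Reduction for Minimizing the Seed Set in Viral Marketing

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A viral marketing campaign with a fixed goal looks for the fewest initial users (seeds) whose expected influence is at least $J$. Long and Wong named this problem *J-MIN-Seed*, and their main theorem states that it is NP-hard for both the Independent Cascade model and the Linear Threshold model. The standard proof uses two different reductions, one for each model. In this paper, we show that one is enough. A single inequality, which is tight exactly on vertex covers, handles both models without gadgets or new nodes. It also shows that deciding whether $J-1$ seeds suffice is already NP-hard. Furthermore, we revisit the two error guarantees stated for the greedy algorithm, assuming exact influence values. We give a direct proof of the multiplicative one. The additive one, $J/e+1$, holds when the last greedy step gains at least 1, but we show that it fails in general for both models.

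## I. INTRODUCTION

In viral marketing, a company recruits a few users of a social network, called *seeds*, and relies on them to pass a product on to others. When the company has to reach a prescribed number $J$ of users in expectation, it wants to recruit as few seeds as it can. Long and Wong [1] studied this problem under the name *J-MIN-Seed* for the *Independent Cascade (IC) model* and the *Linear Threshold (LT) model*. Their main theorem is that the problem is NP-hard for both.

The simplest complete proof known to us consists of the two reductions of Kempe, Kleinberg and Tardos [2]. For the IC model, a Set Cover instance is turned into a two-layer network. For the LT model, a Vertex Cover instance is itself used as the network, and the goal is to influence everybody. Each reduction is short, but they need different source problems, different networks and different correctness arguments.

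We show that the first reduction can be dropped. Suppose that $k$ seeds are to be chosen among $n$ users. We set the weights so that a user whose neighbors are all seeds is influenced with probability exactly $1/(n-k)$. Then the $n-k$ non-seeds contribute at most one user in expectation, and they contribute exactly one if and only if no two of them are adjacent. Thus, the target $J=k+1$ detects vertex covers in either model.

For example, consider three users on a path $a,b,c$, with $k=1$ and $J=2$. Both edges leaving $b$ have weight $1/2$. The two edges entering $b$ have weights $1/4,1/4$ (LT model) or $1/4,1/3$ (IC model). The vertex cover $\{b\}$ has influence exactly 2, while $\{a\}$ and $\{c\}$ have influence at most $3/2$.

Our contributions are the following. Firstly, we prove the theorem for both models with one network and one inequality, using no published result except the NP-completeness of Vertex Cover. The price of removing the second reduction is one telescoping product. Secondly, we prove the multiplicative guarantee of the greedy algorithm (with exact influence values) without appealing to Wolsey's theorem. Thirdly, we disprove the additive guarantee of [1] in both models and prove a corrected version.

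Section II reviews the models and earlier work. Section III states the hardness theorem, Section IV treats the greedy algorithm, and Section V concludes. The proofs are in the Appendix. The proof of the main theorem comes first and is independent of Section IV.

## II. RELATED WORK

We recall the diffusion models in Section II-A and discuss earlier proofs in Section II-B.

### A. Diffusion Models

A social network is a directed graph $G(V,E)$ with a rational weight $w_{u,v}\in[0,1]$ on each edge $(u,v)$. Seeds are influenced from the start, and an influenced node stays influenced.

*1) Independent Cascade (IC) Model:* A newly influenced node $u$ tries each outgoing edge $(u,v)$ once and succeeds independently with probability $w_{u,v}$. We may toss all coins in advance and call an edge *live* if its coin shows success. The influenced nodes are then those reachable from the seeds along live edges.

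*2) Linear Threshold (LT) Model:* The weights entering each node sum to at most 1. Each node $v$ independently draws a uniform threshold $\theta_v\in[0,1]$. It becomes influenced once the edges from its influenced neighbors have total weight at least $\theta_v$. Thresholds are random unless we say otherwise.

### B. Influence Maximization and Seed Minimization

Kempe et al. [2] proved that maximizing the influence of $k$ seeds is NP-hard in both models. Their reductions apply to J-MIN-Seed because the two problems have the same decision version. Long and Wong [1] use a two-layer covering reduction for the IC model and transfer it to the LT model by prescribing the thresholds. This transfer does not address random thresholds, which are not part of the input, so the second reduction of [2] is still needed there.

Our proof grows out of that second reduction. From [2] we take the replacement of each edge by two opposite edges and the observation that two adjacent non-seeds may wait for each other forever. Our IC weights are an instance of the conversion from thresholds to successive success probabilities, which also appears in [2]. Golnari et al. [3] adapted the Vertex Cover reduction to a non-progressive heat conduction model, using a target of the form $k+(n-k)(1-\beta)$. This is the closest precedent that we know for a target below $n$. What we add is a calibration under which the same argument covers the IC and LT models together, with an integer target.

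Stronger inapproximability results for influence maximization are known on undirected graphs [4], [5] and acyclic graphs [6]. We do not reprove them.

For the greedy algorithm, the multiplicative bounds in [1] are obtained by citing Wolsey [7]. Our proof of them is a charging argument in the style of Chvátal [8] and Wan et al. [9], and we claim no novelty for that method. Goyal et al. [10] gave a bicriteria guarantee. They also exhibited an abstract submodular function with geometrically decreasing gains on which the greedy algorithm is arbitrarily bad. Our LT counterexample realizes this pattern in a social network.

## III. PROBLEM

Section III-A defines the problem and states the main theorem. Section III-B records related properties.

### A. Problem Definition

The *influence* $\sigma(S)$ of a seed set $S$ is the expected number of influenced nodes, seeds included.

*Problem 1 (J-MIN-Seed [1]):* The input is a social network $G(V,E)$ and an integer $J$ with $1\le J\le |V|$. The output is a smallest set $S\subseteq V$ satisfying $\sigma(S)\ge J$. ■

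Any $J$ seeds form a feasible solution. It is already hard to tell whether one of them can be saved.

*Theorem 1:* Under each of the IC and LT models, J-MIN-Seed is NP-hard. In fact, it is NP-hard to decide whether $J-1$ seeds suffice, even when the edges come in opposite pairs (whose two weights may differ). ■

### B. Properties

Theorem 1 concerns the models as defined in Section II-A. The two deterministic variants mentioned in [1] are also hard, by known arguments that we recall for completeness. Let $H$ be a graph with $n$ vertices, $m$ edges and no isolated vertex, and let $k\le n$.

- *Prescribed LT thresholds.* Direct each edge of $H$ both ways, give each edge entering $v$ the weight $1/\deg(v)$, and set all thresholds to 1. A non-seed then waits for all its neighbors, so all $n$ nodes are influenced exactly when the seeds form a vertex cover.
- *IC weights all equal to 1.* Here the covering reduction of [1], [2] is used instead of ours. Let each vertex of $H$ point to new nodes representing its incident edges. A vertex is influenced only as a seed, so at most $k$ seeds influence $k+m$ nodes exactly when they form a vertex cover of size $k$.

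The following standard fact is needed only in Section IV.

*Property 1 ([2]):* In the LT model, let each node $v$ independently pick at most one incoming edge, picking $(u,v)$ with probability $w_{u,v}$. The set reachable from $S$ along picked edges has the same distribution as the set influenced by $S$. ■

Hence, in both models, $\sigma$ is an average of coverage functions. It is therefore monotone and *submodular*, which means that the gain $\sigma(S\cup\{x\})-\sigma(S)$ does not increase as $S$ grows.

## IV. GREEDY ALGORITHM

We describe the algorithm in Section IV-A and analyze it in Section IV-B.

### A. Algorithm Framework

The algorithm of [1] starts from $S_0=\emptyset$. It obtains $S_i$ from $S_{i-1}$ by adding a node with the largest gain in $\sigma$, and it stops at the first index $h$ with $\sigma(S_h)\ge J$. As in the analysis of [1], we assume that $\sigma$ is evaluated exactly. We write $t$ for the optimal number of seeds and put $f(S)=\min\{\sigma(S),J\}$.

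### B. Theoretical Analysis

The first lemma is the multiplicative guarantee of [1], unchanged.

*Lemma 1 (Multiplicative Error Guarantee):* In both models, $h\le(1+\min\{k_1,k_2,k_3\})\,t$, where

$$k_1=\ln\frac{J}{J-f(S_{h-1})},\qquad k_2=\ln\frac{f(S_1)}{f(S_h)-f(S_{h-1})},\qquad k_3=\ln\max_{x,i}\frac{f(\{x\})}{f(S_i\cup\{x\})-f(S_i)}.$$

The maximum is over all $x\in V$ and $0\le i\le h$ for which the denominator is positive. ■

The additive guarantee stated in [1] is $h-t\le J/e+1$. Its proof assumes that every new seed raises the influence by at least 1. This can fail when the new seed already had a chance of being influenced. The correct statement takes the size of the gain into account.

*Lemma 2 (Additive Error Guarantee):* In both models, $h-t\le J/(e\gamma)+1$, where $\gamma=\sigma(S_h)-\sigma(S_{h-1})$. In particular, $h-t\le J/e+1$ whenever $\gamma\ge1$. This includes all IC networks whose weights equal 1. ■

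The condition on $\gamma$ cannot simply be removed.

*Lemma 3 (Counterexamples):* In each of the two models, there is an instance on which $h-t>J/e+1$, however ties are broken. ■

## V. CONCLUSION

In this paper, we proved that J-MIN-Seed is NP-hard for the IC and LT models with a single reduction from Vertex Cover. The two models differ in the proof only in how one probability is calibrated and how one event is described. For the greedy algorithm with exact influence values, we reproved the multiplicative guarantee, refuted the unconditional additive guarantee, and replaced it by one that depends on the last gain.

## APPENDIX: PROOF OF LEMMAS/THEOREMS

**Proof of Theorem 1.** It is NP-complete to decide whether a graph on $n$ vertices has a vertex cover of size $k$ [11]. We may assume that no vertex is isolated and that $r=n-k\ge2$. Direct every edge both ways and set $J=k+1$. Give the edges entering a node of degree $d$ the weights

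$$\frac1{rd},\ \dots,\ \frac1{rd}\quad\text{(LT)},\qquad\qquad \frac1{rd},\ \frac1{rd-1},\ \dots,\ \frac1{rd-d+1}\quad\text{(IC)}.$$

Call a node *receptive* if it would be influenced were all its neighbors influenced. This means that its threshold is at most $1/r$ (LT), or that some edge entering it is live (IC). In both models the probability is $1/r$, because $\prod_{i=0}^{d-1}\frac{rd-i-1}{rd-i}=1-\frac1r$. Only seeds and receptive nodes can be influenced, so

$$\sigma(S)\le |S|+\frac{n-|S|}{r}. \tag{1}$$

If $S$ is a vertex cover, all neighbors of a non-seed are seeds, and (1) is an equality. Otherwise, there are adjacent non-seeds $u,v$. With positive probability, both are receptive but each needs the other: both thresholds lie just below $1/r$ (LT), or $(u,v)$ and $(v,u)$ are the only live edges entering $u$ or $v$ (IC). Then neither is ever influenced, so (1) is strict.

The right side of (1) increases strictly with $|S|$ and equals $J$ at $|S|=k$. Hence, a set of at most $k=J-1$ seeds has influence at least $J$ if and only if it is a vertex cover of size $k$. ■

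**Proof of Lemmas 1 and 2.** The function $f$ is monotone and submodular, and a node with the largest gain in $\sigma$ also has the largest gain in $f$. Therefore, the gains $g_i=f(S_i)-f(S_{i-1})$ satisfy $g_1\ge\dots\ge g_h=J-f(S_{h-1})>0$.

Let $\{o_1,\dots,o_t\}$ be an optimal seed set, let $O_j=\{o_1,\dots,o_j\}$, and put

$$m_j(i)=f(S_i\cup O_j)-f(S_i\cup O_{j-1})\ge0.$$

Telescoping gives $\sum_j m_j(i)=J-f(S_i)$, and hence $\sum_j\big(m_j(i-1)-m_j(i)\big)=g_i$. By submodularity and the greedy choice,

$$m_j(i)\le m_j(i-1)\le f(S_{i-1}\cup\{o_j\})-f(S_{i-1})\le g_i. \tag{2}$$

Fix $\ell\le h$ and numbers $b_j>0$ such that $g_i\ge b_j$ whenever $i\le \ell$ and $m_j(i-1)>0$. Write $\ln^+y=\ln\max\{y,1\}$. For such $i$, (2) gives $g_i\ge\max\{y,b_j\}$ on the interval $m_j(i)\le y\le m_j(i-1)$. So

$$\ell=\sum_{j=1}^t\sum_{i=1}^{\ell}\frac{m_j(i-1)-m_j(i)}{g_i}\le\sum_{j=1}^t\int_0^{m_j(0)}\frac{dy}{\max\{y,b_j\}}\le t+\sum_{j=1}^t\ln^+\frac{m_j(0)}{b_j}. \tag{3}$$

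We apply (3) three times.

1. Take $\ell=h$ and $b_j=g_h$. Since $m_j(0)\le g_1\le J$, we get $h\le(1+k_2)t\le(1+k_1)t$.
2. Take $\ell=h$ and $b_j=e^{-k_3}f(\{o_j\})$, which is allowed by (2) and the definition of $k_3$. Since $m_j(0)\le f(\{o_j\})$ and $k_3\ge0$, we get $h\le(1+k_3)t$. This completes Lemma 1.
3. Take $\ell=h-1$ and $b_j=\gamma$. This is allowed because the greedy gains in $\sigma$ do not increase and equal $g_i$ for $i<h$. From $\ln^+y\le y/e$ and $\sum_j m_j(0)=J$, we get $h-1\le t+J/(e\gamma)$.

Finally, in an IC network with all weights equal to 1, the gain $\gamma$ is a positive integer. This completes Lemma 2. ■

**Proof of Lemma 3.** Let $U(S)$ denote the expected number of nodes that $S$ misses. The greedy algorithm always adds a node that minimizes $U$.

*Firstly, consider the LT model.* Take nodes $a,b,d_1,\dots,d_m$ with $m\ge6$, and let $J=m+2$. The edges $(a,d_i)$ and $(b,d_i)$ have weight $1/2$. The edges $(d_i,a)$ and $(d_i,b)$ have weight $w_i$, where the $w_i$ are proportional to $4^{-i}$ and sum to 1. The set $\{a,b\}$ influences everybody, so $t\le2$. By Property 1, a node is missed exactly when the backward walk from it along picked edges never meets a seed.

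Suppose that $a$ and $b$ are not seeds and that $s\ge1$ of the nodes $d_i$ are unseeded, with total weight $\rho$. We compare two choices.

- Adding the heaviest unseeded $d_i$ leaves unseeded weight at most $\rho/4$. Each of the $s+1$ remaining non-seeds is missed only if the first of $a,b$ on its walk picks an unseeded node. Thus, $U\le(s+1)\rho/4$.
- After adding $a$ instead, $b$ is missed if it picks an unseeded $d_i$ that picks $b$. This has probability $\rho/2$. Given this event, each unseeded $d_j$ picks $b$, and so is missed, with probability at least $1/2$. Thus, $U\ge(s+2)\rho/4$. The case of adding $b$ is symmetric.

So the algorithm has not yet stopped, and its next choice is neither $a$ nor $b$. It therefore selects every $d_i$, and $h-t\ge m-2>(m+2)/e+1$.

*Secondly, consider the IC model.* Let $\epsilon=10^{-5}$. Take a tree with inner nodes $x,y$ and leaves $z_0,z_1,z_2$. An edge with exponent $c$ has weight $1-\epsilon^c$, and the exponents are as follows.

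| Edges | $(z_0,x),(y,x)$ | $(x,z_0),(x,y)$ | $(z_1,y),(z_2,y)$ | $(y,z_1),(y,z_2)$ |
|---|---|---|---|---|
| Exponent | 6 | 7 | 3 | 11 |

Let $c(X)$ be the total exponent of the edges entering a node set $X$ from outside. For a proper subset $S$ of the tree, let $\lambda(S)$ be the minimum of $c(X)$ over nonempty $X$ disjoint from $S$. Some node is missed exactly when no live edge enters one of these sets $X$. Hence,

$$\epsilon^{\lambda(S)}\le U(S)\le 5\cdot2^5\,\epsilon^{\lambda(S)},$$

and a larger $\lambda$ means a strictly smaller $U$. We use three facts.

1. The best first seed is $x$. Indeed, $\lambda(\{x\})=7$, while any other single seed avoids $\{x,z_0\}$ or $\{x,y,z_1,z_2\}$, both of which have $c=6$.
2. Once $x$ is a seed, $y$ is chosen before $z_1$ and $z_2$. Seeding $z_0$ then affects no other node, so we may assume that it is a seed. We have $\lambda(\{x,z_0,y\})=11$ and $\lambda(\{x,z_0,z_1\})\le c(\{y,z_2\})=10$, and $z_2$ is symmetric to $z_1$.
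3. We have $\lambda(\{z_0,z_1,z_2\})=\min\{c(\{x\}),c(\{y\}),c(\{x,y\})\}=\min\{12,13,12\}=12$.

Now take $N=100\,\epsilon^{-11}$ disjoint copies of the tree, and let $J=5N-1$. By fact 3, seeding all leaves misses at most $160N\epsilon^{12}<1$ nodes in expectation, so $t\le3N$.

Gains in a copy depend only on the seeds in that copy. By facts 1 and 2, every copy that the greedy algorithm has not seeded completely contains an unseeded leaf, which is missed with probability at least $\epsilon^{11}$. At termination $U\le1$, so there are at most $\epsilon^{-11}=N/100$ such copies. Therefore, $h\ge4.95N$ and

$$h-t\ge1.95N>5N/e+1>J/e+1. \qquad ■$$
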